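\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\diag{diag}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Res{Res}
\DeclareMathOperator\Var{Var}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\col}[1]{{#1}^{\mathrm{col}}}
\newcommand{\row}[1]{{#1}^{\mathrm{row}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathbb{C}}

\title{A sharp lower bound for the conditioning of linearizations in any polynomial basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the condition number of a simple eigenvalue must grow, in the worst case, when a regular matrix polynomial is linearized. Errors are chordal, and perturbations are normwise in the coefficients with respect to an arbitrary polynomial basis. The infimum of the worst-case growth over all linearization methods is a Bernstein-type constant $\beta$ of the basis. For matrices of size at least two, a method that depends differentiably on the coefficients suffers this growth even along arbitrarily ill-conditioned eigenvalues.

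The matching upper bounds come from Poloni's QR linearization. Its $m$-fold dual has growth at most $\beta\sqrt{m/(m+1-\beta^2)}$ once $m+1>\beta^2$. After a change of bases that does not depend on the polynomial, a single QR factorization gives growth at most $3\sqrt2\,\beta$, for every basis, degree and size. For monomials of degree $d$ we find $\beta=\sqrt{d(d+2)/3}$, and Poloni's original pencil is within a factor $2\sqrt3/\pi<1.11$ of the optimum.
\end{abstract}

\section{Introduction}
The eigenvalues of a regular $n\times n$ matrix polynomial $A=\sum_{i=0}^d\phi_iA_i$, written in a basis $\phi_0,\dots,\phi_d$, are usually computed from a \emph{strong linearization}. This is a regular $dn\times dn$ pencil $L$ with the same finite and infinite elementary divisors. The condition number $\kappa_L$ of an eigenvalue in the pencil may exceed its condition number $\kappa_A$ in the polynomial, and then accuracy is lost. We recall the main results on this loss; their normalizations differ.
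\begin{description}
\item[Monomial basis] \cite{HMT,BDFM,Per18} For companion forms of a normalized polynomial, and for several generalizations, the ratio $\kappa_L/\kappa_A$ is bounded by a power of $d$ under normwise perturbations. Under coefficientwise perturbations the bounds also involve
\begin{equation}\label{rho}
 \rho=\frac{\max_i\norm{A_i}}{\min(\norm{A_0},\norm{A_d})}.
\end{equation}
\item[Other bases] These have been studied one family at a time. For instance, \cite[Theorem~6.1]{NNT} gives a bound of order $nd^4$ on $[-1,1]$ for a pencil in the Chebyshev basis.
\item[Several pencils] \cite{ZS,Per26} The spectrum can be divided into regions, with a different pencil for each. P\'erez uses up to $2(d-1)$ scaled companion forms. He bounds the amplification of coefficientwise backward errors by $O(d^{5/2})$, under a condition on the pencil vectors that exact eigenvectors satisfy.
\item[The QR linearization] \cite{Pol} Poloni builds a pencil $W$ from the QR factorization of the stacked coefficients. It represents multiplication operators into a quotient space, and its normwise loss in the monomial basis is $O(d)$. He also shows that a further QR factorization turns any linearization into a new one, its \emph{dual}. For the theory of dual pencils, which go back to Kublanovskaya, see \cite{NP}.
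\end{description}
These results concern particular constructions. Here we ask how small the loss can be made by any construction, and how close to that limit the pencil $W$ and its duals can come.

The answer is a number $\beta$, the largest angular speed of the vector $(\phi_0,\dots,\phi_d)$ as its argument moves on the projective line. No method loses less than $\beta$. This is easy to see on extremely well-conditioned eigenvalues, where it does little harm. We prove that for $n\ge2$ and differentiable methods the same factor appears on arbitrarily ill-conditioned eigenvalues (Theorem~\ref{thm:lower}).

The main work is to approach this bound without knowing the eigenvalues. The loss of the iterated duals of $W$ tends to $\beta$, and the number of steps needed to come within a constant factor is of order $\beta^2$ in the worst case (Theorem~\ref{thm:duals}). If the bases used to represent Poloni's operators are chosen suitably, one QR factorization already gives a loss of at most $3\sqrt2\,\beta$ (Theorem~\ref{thm:one}). We know of no earlier determination of the optimal loss, and of no earlier construction that is optimal up to an absolute constant in every basis. As applications, the optimal loss in the Chebyshev basis has order $d^2$, and the factor \eqref{rho} can be replaced by one that is never larger and may be as small as $\rho^{2/d}$.

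\section{Basics}
Let $\PP_k$ be the space of homogeneous polynomials of degree $k$ in $z=(\lambda,\mu)$. We represent points of the projective line by points of the unit sphere $S\subset\CC^2$, whose normalized surface measure is $\sigma$. A Hilbert norm on $\PP_k$ is extended to $\PP_k^n$ by summing the squared norms of the components. Matrix norms are spectral unless stated otherwise.

Fix $d\ge1$ and a basis $\phi=(\phi_0,\dots,\phi_d)^T$ of $\PP_d$. Put $\omega(z)=\norm{\phi(z)}$, and let $\norm{p}_\phi$ be the Euclidean norm of the coefficients of $p$ in this basis. We write $\col A$ for the block column of the coefficients of $A=\sum\phi_iA_i$, so that $\norm{Ax}_\phi=\norm{\col Ax}$. For a pencil $L(z)=\mu L_0-\lambda L_1$ we set
\[
 \row L=\begin{bmatrix}L_0&L_1\end{bmatrix},\qquad \norm L=\max_{z\in S}\norm{L(z)}.
\]
Then $\norm L\le\norm{\row L}\le\sqrt2\,\norm L$.

The operators $D=\bar\mu\,\partial_\lambda-\bar\lambda\,\partial_\mu$ and $\bar D=\mu\,\partial_{\bar\lambda}-\lambda\,\partial_{\bar\mu}$ are tangent to $S$ and commute with the action of $SU(2)$. Let $w\in S$ be a simple eigenvalue, with right and left eigenvectors $x,y$ for $A$ and $\hat x,\hat y$ for $L$. The chordal condition numbers are (see \cite{DT,HMT})
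\begin{equation}\label{kappa}
 \kappa_A(w)=\frac{\omega(w)\norm{\col A}\norm x\norm y}{\abs{y^*DA(w)x}},\qquad
 \kappa_L(w)=\frac{\norm L\norm{\hat x}\norm{\hat y}}{\abs{\hat y^*DL(w)\hat x}}.
\end{equation}
They correspond to relative perturbations in the norms $\norm{\col A}$ and $\norm L$. Since $DL(z)=L(\bar\mu,-\bar\lambda)$, we always have $\kappa_L\ge1$.

In \cite{HMT,Pol} the factor $\norm L$ is replaced by $(\abs\lambda^2\norm{L_1}^2+\abs\mu^2\norm{L_0}^2)^{1/2}$. This is at most $\norm L$, so all our upper bounds hold in that convention too. It is at least $\norm L/\sqrt2$ when $\abs\lambda=\abs\mu$ or $\norm{L_0}=\norm{L_1}$. In those cases the lower bounds carry over up to a factor $\sqrt2$.

A \emph{rule} assigns a strong linearization $L_A$ to each regular $n\times n$ polynomial $A$. Its \emph{loss} is the supremum of $\kappa_{L_A}(w)/\kappa_A(w)$ over all such $A$ and all their simple eigenvalues $w$.

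Let $\Pi_z$ be the orthogonal projector onto $\phi(z)^\perp$. We define the \emph{Bernstein constant} $\beta$ of the basis by
\[
 b(z)=\max_{\substack{p(z)=0\\ \norm p_\phi=1}}\frac{\abs{Dp(z)}}{\omega(z)}=\frac{\norm{\Pi_zD\phi(z)}}{\omega(z)},\qquad \beta=\max_{z\in S}b(z).
\]
In the chart $\xi=\lambda/\mu$ we write $f(\xi)$ for $f(\xi,1)$. If $f\in\PP_k$ vanishes at $z\in S$, Euler's identity gives $Df(z)=\mu^{k-2}f'(\xi)$. Hence
\begin{gather}
 b=(1+\abs\xi^2)\,\frac{\min_{c\in\CC}\norm{\phi'(\xi)-c\,\phi(\xi)}}{\norm{\phi(\xi)}},\label{bchart}\\
 \kappa_A=\frac{\norm{\phi(\xi)}\norm{\col A}}{1+\abs\xi^2}\,\norm{\Res_\xi A^{-1}},\qquad
 \kappa_L=\frac{\norm L}{(1+\abs\xi^2)^{1/2}}\,\norm{\Res_\xi L^{-1}}.\label{res}
\end{gather}
Finally, to $w=(\lambda_w,\mu_w)\in S$ we attach the linear forms
\[
 \ell_w(z)=\mu_w\lambda-\lambda_w\mu,\qquad g_w(z)=\bar\lambda_w\lambda+\bar\mu_w\mu .
\]
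They satisfy $\ell_w(w)=0$, $D\ell_w(w)=g_w(w)=1$, and $\abs{\ell_w}^2+\abs{g_w}^2=1$ on $S$.

The first lemma is elementary geometry of the curve $z\mapsto\CC\phi(z)$.

\begin{lemma}\label{lem:bern}
\begin{enumerate}
\item We have $\beta\ge\sqrt d$. Equality holds if and only if $\omega$ is constant on $S$, as it is for $\phi_i=\binom di^{1/2}\lambda^i\mu^{d-i}$.
\item For $w,z\in S$ and $q\in\PP_{d-1}$, we have $\abs{q(z)}\le\beta\,\omega(z)\norm{\ell_wq}_\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h=\log\omega^2$ is smooth on the projective line, and \eqref{bchart} gives
\[
 b^2=(1+\abs\xi^2)^2\,\partial_\xi\partial_{\bar\xi}\log\norm{\phi(\xi)}^2=d+(1+\abs\xi^2)^2\,\partial_\xi\partial_{\bar\xi}h .
\]
The same holds in the chart $\mu/\lambda$. Thus $b^2\ge d$ at a minimum of $h$. If $b^2\le d$ everywhere, then $h$ is superharmonic on a compact surface, hence constant. Conversely, constant $h$ gives $b^2\equiv d$.

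For the second part, multiply $z$ by a unimodular scalar so that $z=w\cos\theta+w'\sin\theta$, where $w'\perp w$ is a unit vector and $0\le\theta\le\pi/2$. Then $\abs{\ell_w(z)}=\sin\theta$. Along this arc from $w$ to $z$ the velocity is a unimodular multiple of $(\bar\mu,-\bar\lambda)$, so the line $\CC\phi$ turns with angular speed $b\le\beta$. The angle $\alpha\in[0,\pi/2]$ between $\CC\phi(w)$ and $\CC\phi(z)$ is therefore at most $\beta\theta$. Since $\beta\ge1$, concavity gives $\sin\alpha\le\beta\sin(\alpha/\beta)\le\beta\sin\theta$. As $p=\ell_wq$ vanishes at $w$,
\[
 \abs{q(z)}\sin\theta=\abs{p(z)}\le\norm p_\phi\,\omega(z)\sin\alpha\le\beta\norm p_\phi\,\omega(z)\sin\theta .
\]
The case $\theta=0$ follows by continuity.
\end{proof}

The \emph{Bombieri norm} of $f=\sum f_j\lambda^j\mu^{k-j}\in\PP_k$ is given by
\[
 \norm f_B^2=\sum_j\binom kj^{-1}\abs{f_j}^2=(k+1)\int_S\abs f^2\,d\sigma .
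\]
It is unitarily invariant, and taking $w=(0,1)$ shows that
\begin{equation}\label{bomb}
 f(w)=\langle f,g_w^k\rangle_B,\qquad\norm{g_w^k}_B=1,\qquad\norm{\ell_wg_w^{k-1}}_B=k^{-1/2}.
\end{equation}
By Pascal's rule, the map
\begin{equation}\label{pascal}
 \PP_{k-1}^2\to\PP_k,\qquad(f_1,f_2)\mapsto\lambda f_1+\mu f_2
\end{equation}
is a \emph{coisometry}: it sends the closed unit ball onto the closed unit ball.

Since $\phi$ is a basis, each $f\in\PP_{d+k}$ equals $\phi^TF$ for some $F\in\PP_k^{d+1}$. We define a Hilbert norm on $\PP_{d+k}$ by
\[
 \norm f_{(k)}=\min\{\norm F_B:\ F\in\PP_k^{d+1},\ \phi^TF=f\}.
\]
For $k=0$ this is $\norm\cdot_\phi$. By \eqref{bomb}, evaluation at $w\in S$ has norm exactly $\omega(w)$ with respect to each of these norms.

The next lemma is a one-variable estimate of the type of Skoda's division theorem \cite{Sko}. Asymptotic comparisons between such quotient norms and $L^2$ norms appear in \cite{Fin}. We give a direct proof, because we need the constant. It uses the following standard fact \cite{Fol}. The space $L^2(\sigma)$ is the orthogonal sum of the spaces $H_{r,s}$ of harmonic polynomials that are homogeneous of degree $r$ in $z$ and $s$ in $\bar z$. The operator $\bar D$ annihilates $H_{r,0}=\PP_r$, maps $H_{r,s}$ into $H_{r+1,s-1}$ for $s\ge1$, and satisfies
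\begin{equation}\label{gap}
 \norm{\bar Du}_{L^2}^2=s(r+1)\norm u_{L^2}^2\qquad(u\in H_{r,s}).
\end{equation}
(By irreducibility of $H_{r,s}$, the constant can be checked on $u=\lambda^r\bar\mu^s$.)

\begin{lemma}[Division lemma]\label{lem:div}
Let $m\ge1$ be an integer with $m+1>\beta^2$. Then every $f\in\PP_{d+m-1}$ satisfies
\begin{equation}\label{skoda}
 \norm f_{(m-1)}^2\le\frac{m(m+1)}{m+1-\beta^2}\int_S\frac{\abs f^2}{\omega^2}\,d\sigma .
\end{equation}
In particular, for $w\in S$ and $q\in\PP_{d-1}$,
\begin{equation}\label{betam}
 \norm{qg_w^m}_{(m-1)}\le\beta_m\norm{\ell_wq}_\phi,\qquad\text{where }\ \beta_m=\beta\sqrt{\frac m{m+1-\beta^2}}.
\end{equation}
\end{lemma}
\begin{proof}
Consider $\Phi:F\mapsto\phi^TF$ as a map from $\PP_{m-1}^{d+1}$, with the norm of $L^2(\sigma)$, to $\PP_{d+m-1}$, with the norm of $L^2(\omega^{-2}\sigma)$. Its adjoint is $\Phi^*h=PG$, where $G=h\bar\phi/\omega^2$ and $P$ is the orthogonal projector onto $\PP_{m-1}^{d+1}$. Since $\bar D$ annihilates $h$ and $\phi$,
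\[
 \bar DG=\frac h{\omega^2}\,\overline{\Pi_zD\phi}.
\]
Thus $\norm{G(z)}=\abs{h(z)}/\omega(z)$ and $\norm{\bar DG(z)}=b(z)\norm{G(z)}$ at every point of $S$.

The function $G$ is smooth and $G(e^{it}z)=e^{i(m-1)t}G(z)$. Its entries therefore have components only in the spaces $H_{m-1+s,s}$, and the component with $s=0$ is $PG$. For $s\ge1$ the constant in \eqref{gap} is $s(m+s)\ge m+1$. Hence
\[
 (m+1)\norm{G-PG}_{L^2}^2\le\norm{\bar DG}_{L^2}^2\le\beta^2\norm G_{L^2}^2 .
\]
It follows that $\norm{\Phi^*h}^2\ge(1-\frac{\beta^2}{m+1})\norm h^2$ for all $h$. So $\Phi$ has a right inverse of squared norm at most $(m+1)/(m+1-\beta^2)$. Passing from the $L^2$ norm to the Bombieri norm multiplies squared norms on $\PP_{m-1}$ by $m$, which proves \eqref{skoda}.

For \eqref{betam}, take $f=qg_w^m$ and use Lemma~\ref{lem:bern} together with $\int\abs{g_w}^{2m}d\sigma=1/(m+1)$.
\end{proof}

\section{A lower bound}
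A rule could solve the eigenvalue problem first and return a normalized canonical form, with $\kappa_L=1$ at every simple eigenvalue. Any lower bound on ill-conditioned eigenvalues must exclude such rules.

We call a rule \emph{tame} if every regular $A^0$ has a neighbourhood in which $L_A$ is unitarily equivalent to $E_A\widetilde L_AF_A$, where the nonsingular matrices $E_A,F_A$ are continuous at $A^0$ and the pencil $\widetilde L_A$ is differentiable at $A^0$ in the real sense. Companion and Fiedler pencils are tame, also after row and column scalings that depend continuously on the coefficients. So are all the pencils constructed below.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $w\in S$.
\begin{enumerate}
\item For every $n\ge1$ and every rule, there is a regular $A$ with simple eigenvalue $w$ such that $\kappa_{L_A}(w)\ge b(w)\kappa_A(w)$. In particular, every rule has loss at least $\beta$.
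\item If $n\ge2$ and the rule is tame, there are regular polynomials $A^{[k]}$ with simple eigenvalues $w_k\to w$ such that
\[
 \kappa_{A^{[k]}}(w_k)\to\infty,\qquad\liminf_{k\to\infty}\frac{\kappa_{L_{A^{[k]}}}(w_k)}{\kappa_{A^{[k]}}(w_k)}\ge b(w).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After a change of variables in $SU(2)$ we may assume that $w=(0,1)$, that is, $\xi=0$. Write $b=b(w)>0$ and $\omega=\omega(w)$. Choose $p,r\in\PP_d$ with
\[
 \norm p_\phi=\norm r_\phi=1,\qquad p(0)=0,\qquad p'(0)=b\omega,\qquad r(0)=\omega .
\]
The polynomial $A=\diag(p,r,\dots,r)$ has $\norm{\col A}=1$ and $\kappa_A(w)=1/b$. Since $\kappa_L\ge1$, Part~1 follows.

For Part~2, consider the family
\[
 A^X=\diag(pI_2-b\,rX,\ rI_{n-2}),\qquad X\in\CC^{2,2},
\]
for small $X$, and let $L^X$ be the pencil assigned to $A^X$. Unitary factors do not affect $\kappa_L$. Replacing $E_A,F_A$ by their values at $X=0$ changes $\kappa_L$ by a factor that tends to $1$ as $X\to0$. We may therefore assume that $L^X$ is differentiable at $X=0$.

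The pencil $L^0$ has a semisimple double eigenvalue at $0$. By the Weierstrass form, there are constant nonsingular $R,T$ such that
\[
 RL^0(\xi)T=\diag(\xi I_2,\ I+\xi J)
\]
for some matrix $J$. Let $U$ consist of the first two columns of $T$, and $V$ of the first two rows of $R$. After a similarity in the first block, $U$ has orthonormal columns. Moreover $V(L^0)'U=I_2$, so
\begin{equation}\label{UV}
 \norm Z\le\norm{L^0}\norm{UZV}\qquad\text{for all }Z\in\CC^{2,2}.
\end{equation}

By differentiability, there is a real-linear map $\Psi$ on $\CC^{2,2}$ such that, for fixed $X$ and $t\downarrow0$,
\[
 RL^{tX}(t\zeta)T=\begin{bmatrix}t(\zeta I-\Psi(X))+o(t)&O(t)\\O(t)&I+O(t)\end{bmatrix},
\]
locally uniformly in $\zeta$. Thus $t^{-2}\det L^{tX}(t\zeta)$ tends to a nonzero multiple of $\det(\zeta I-\Psi(X))$. Likewise $t^{-2}\det A^{tX}(t\zeta)$ tends to a nonzero multiple of $\det(\zeta I-X)$. The two determinants are proportional for each $t$, so $X$ and $\Psi(X)$ have the same characteristic polynomial. Away from its roots, locally uniformly,
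\begin{align*}
 t\,A^{tX}(t\zeta)^{-1}&\to(b\omega)^{-1}\diag\bigl((\zeta I-X)^{-1},0\bigr),\\
 t\,L^{tX}(t\zeta)^{-1}&\to U(\zeta I-\Psi(X))^{-1}V.
\end{align*}

Suppose that $X$ has eigenvalues $\pm\varepsilon$ with $\varepsilon>0$, and let $\nu(X)$ be the norm of its spectral projector at $\varepsilon$. By Hurwitz's theorem, $A^{tX}$ has a simple eigenvalue $t\varepsilon+o(t)$. Integrate the two limits around $\zeta=\varepsilon$, and apply \eqref{res} and \eqref{UV}. At this eigenvalue we obtain
\begin{equation}\label{limits}
 \lim_{t\downarrow0}\kappa_{A^{tX}}=\frac{\nu(X)}b,\qquad\lim_{t\downarrow0}\kappa_{L^{tX}}\ge\nu(\Psi(X)).
\end{equation}
The Schur form of $X$ shows that $\nu(X)^2=\frac12+\norm X_F^2/(4\varepsilon^2)$, and the same formula holds for $\Psi(X)$.

It remains to choose $X$. We have $\tr\Psi(X)^2=\tr X^2$ for all $X$. By polarization, $\tr\Psi(X)\Psi(Y)=\tr XY$ for all $X,Y$. Hence
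\[
 1=\tr\Psi(e_1e_2^T)\Psi(e_2e_1^T)\le\norm{\Psi(e_1e_2^T)}_F\norm{\Psi(e_2e_1^T)}_F ,
\]
so one of the matrices $Y\in\{e_1e_2^T,e_2e_1^T\}$ has $\norm{\Psi(Y)}_F\ge1$. Take $X=Y+\varepsilon^2Y^T$. As $\varepsilon\to0$,
\[
 \nu(X)\to\infty,\qquad\frac{\nu(\Psi(X))}{\nu(X)}\to\norm{\Psi(Y)}_F\ge1 .
\]
Taking $\varepsilon=1/k$, and then $t$ small enough in \eqref{limits}, gives the required sequence.
\end{proof}

\section{Multiplication operators and their eigenvectors}
Let $A$ be regular. Put $V_{-1}=\PP_{d-1}^n$ and
\[
 V_m=\PP_{d+m}^n/A\PP_m^n\qquad(m\ge0).
\]
All these spaces have dimension $dn$. For $m\ge0$, let $M^{(m)}(w):V_{m-1}\to V_m$ be multiplication by $\ell_w$. This is a pencil in $w$, whose coefficients $M_0^{(m)}$ and $M_1^{(m)}$ are multiplication by $\lambda$ and by $\mu$. We use two results of Poloni \cite[Theorems~4 and~5]{Pol}.
\begin{enumerate}
\item In any bases, $M^{(0)}$ is a strong linearization of $A$.
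\item Let $L$ be a regular pencil and $M$ a pencil of the same size, with $M_1L_0=M_0L_1$ and $\row M$ of full row rank. Then $M=ELF$ for constant nonsingular $E,F$. Such an $M$ is called a \emph{left dual} of $L$.
\end{enumerate}
Multiplications by $\lambda$ and $\mu$ commute, and their ranges span $V_m$. So $M^{(m)}$ is a left dual of $M^{(m-1)}$ for $m\ge1$, and every $M^{(m)}$ is a strong linearization.

\begin{lemma}\label{lem:ratio}
Let $m\ge0$, and fix Hilbert norms $\norm\cdot_-$ on $\PP_{d+m-1}$ and $\norm\cdot_+$ on $\PP_{d+m}$. Let $\omega_+(w)$ be the norm of evaluation at $w$ with respect to $\norm\cdot_+$. Let $M$ be the matrix of $M^{(m)}$ in bases that are orthonormal for the quotient norms. Then $A\mapsto M$ is a tame rule.

Let $w$ be a simple eigenvalue of $A$ with unit right eigenvector $x$, and write $Ax=\ell_wq$ with $q\in\PP_{d-1}^n$. Then
\begin{equation}\label{ratio}
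 \frac{\kappa_M(w)}{\kappa_A(w)}=\norm M\,\frac{\omega_+(w)}{\omega(w)}\,\frac{\norm{[qg_w^m]}_-}{\norm{\col A}},
\end{equation}
where $[\,\cdot\,]$ denotes the class in $V_{m-1}$. If $\norm{fg_w^m}_-\le C\norm{\ell_wf}_\phi$ for all $f\in\PP_{d-1}$, the last factor in \eqref{ratio} is at most $C$.
\end{lemma}
\begin{proof}
The subspaces $A\PP_k^n$ have constant dimension for regular $A$. Their orthogonal complements thus have orthonormal bases that are locally smooth in $A$, and the rule is tame.

We have $\ell_wqg_w^m=A(xg_w^m)$, so $M^{(m)}(w)$ annihilates $[qg_w^m]$. Let $y$ be a left eigenvector of $A$. The functional $\eta(f)=y^*f(w)$ on $\PP_{d+m}^n$ vanishes on $A\PP_m^n$ and on the multiples of $\ell_w$. It therefore defines a left null vector of $M^{(m)}(w)$, of norm $\omega_+(w)\norm y$. The operator $DM^{(m)}(w)$ is multiplication by $-g_w$, so
\[
 \eta\bigl(DM^{(m)}(w)[qg_w^m]\bigr)=-y^*q(w)=-y^*DA(w)x\ne0 .
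\]
Substitution in \eqref{kappa} gives \eqref{ratio}. For the last assertion, apply the hypothesis to each component of $q$ and use $\norm{Ax}_\phi\le\norm{\col A}$.
\end{proof}

For $m=0$ the pencil is obtained as follows. Take orthonormal bases $\psi^-$ of $\PP_{d-1}$ and $\psi^+$ of $\PP_d$, and let $K(w)$ be the $(d+1)\times d$ matrix of multiplication by $\ell_w$ in these bases. Stack the coefficients of $A$ in the basis $\psi^+$, and let $Q$ consist of the last $dn$ columns of the unitary factor in a QR factorization of this matrix. Then $M$ is
\begin{equation}\label{W}
 W(w)=Q^*\bigl(K(w)\otimes I_n\bigr).
\end{equation}
When both bases consist of the monomials, this is the pencil proposed in \cite{Pol}.

\section{Iterated duals}
The \emph{QR dual} of a regular pencil $L$ is the left dual $M$ for which the rows of $\begin{bmatrix}M_1&-M_0\end{bmatrix}$ form an orthonormal basis of the left kernel of $\left[\begin{smallmatrix}L_0\\L_1\end{smallmatrix}\right]$. It is unique up to a unitary left factor, and unitarily equivalent pencils have unitarily equivalent QR duals.

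Let $W^{(0)}$ be the pencil \eqref{W} with $\psi^+=\phi$ and any $\psi^-$. For $m\ge1$, let $W^{(m)}$ be the QR dual of $W^{(m-1)}$.

\begin{theorem}[Iterated duality]\label{thm:duals}
\begin{enumerate}
\item For every basis, every $n\ge1$ and every $m\ge1$ with $m+1>\beta^2$, the rule $W^{(m)}$ is tame and has loss at most
\[
 \beta\sqrt{\frac m{m+1-\beta^2}}.
\]
\item For $d=2$ and $n=1$, there are bases with arbitrarily large $\beta$ in which the loss of $W^{(m)}$ is at least $\beta^2/(18\sqrt m)$ for every $m\ge1$.
\end{enumerate}
\end{theorem}
Part~2 needs an estimate of $\beta$ for weighted monomials, and is proved in Section~\ref{sec:ex}.

\begin{proof}[Proof of Part~1]
Give $V_k$ the quotient norm of $\norm\cdot_{(k)}$, for each $k\ge0$. By definition, the natural map $\PP_k^{(d+1)n}\to V_k$ is then a coisometry. By \eqref{pascal}, so is the composition
\[
 \bigl(\PP_{k-1}^{(d+1)n}\bigr)^2\to\PP_k^{(d+1)n}\to V_k\qquad(k\ge1).
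\]
This composition also equals the coisometry onto $V_{k-1}^2$ followed by $\row{(M^{(k)})}$. Hence $\row{(M^{(k)})}$ is a coisometry, and its matrix in orthonormal bases has orthonormal rows. In these bases, $M^{(k)}$ is therefore the QR dual of $M^{(k-1)}$. By induction, it is unitarily equivalent to $W^{(k)}$.

We can now apply Lemma~\ref{lem:ratio} with the norms $\norm\cdot_{(m-1)}$ and $\norm\cdot_{(m)}$. Here $\norm M\le1$ and $\omega_+=\omega$, and \eqref{betam} gives $C=\beta_m$.
\end{proof}

Letting $m\to\infty$ and using Theorem~\ref{thm:lower}, we obtain the optimal loss.

\begin{corollary}
For every basis and every $n\ge1$, the infimum of the loss over all tame rules is $\beta$, and so is the infimum over all rules.
\end{corollary}

\section{Constructing the bases}
By Theorem~\ref{thm:duals}, duality may need about $\beta^2$ steps to come within a constant factor of the optimum. Later steps also cannot remove rounding errors made in earlier ones. We now reach a constant factor with a single factorization, by choosing $\psi^\pm$ in \eqref{W}.

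In view of \eqref{ratio}, we need norms that control both evaluation and division by $\ell_w$. We split $1/\ell_w$ into pieces concentrated at different distances from $w$, and share the cost of each piece equally between the two operations. The idea is modelled on the Fourier representation of $1/(\zeta-\xi)$ used for Sylvester equations in \cite{BDM}.

\begin{theorem}[One factorization]\label{thm:one}
For every basis $\phi$ there are bases $\psi^-$ of $\PP_{d-1}$ and $\psi^+$ of $\PP_d$, depending only on $\phi$, with the following property. For every $n$, every regular $A$ and every simple eigenvalue $w$, the pencil \eqref{W} satisfies
\[
 \kappa_W(w)\le3\sqrt2\,\beta\,\kappa_A(w),
\]
where $\kappa_A$ is still measured in the basis $\phi$. If $\phi$ consists of multiples of monomials, then $\psi^\pm$ can be chosen to do so too.
\end{theorem}
\begin{proof}
Let $N=\lfloor2\beta^2\rfloor\ge2$. Since $N+1>2\beta^2$, Lemma~\ref{lem:div} applies with $m=N$, and $\beta_N\le\sqrt2\,\beta$. Set $c_j=j^{-1/2}$ for $1\le j<N$, and $c_N=N^{-1/2}+\beta_N$. Then
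\[
 s:=\sum_{j=1}^Nc_j\le2\sqrt N+\beta_N\le3\sqrt2\,\beta .
\]
Let $\overline{\PP_j}$ be the space of complex conjugates of elements of $\PP_j$. Define
\[
 \mathcal H_-=\bigoplus_{j=1}^N\PP_{j-1}^{d+1}\otimes\overline{\PP_j},\qquad
 \mathcal H_+=\bigoplus_{j=1}^N\PP_j^{d+1}\otimes\overline{\PP_j}.
\]
Each summand carries the tensor product of the Bombieri norms, and $F=(F_1,\dots,F_N)$ has squared norm $\sum_j\norm{F_j}_B^2/c_j$. We regard $F_j$ as a vector polynomial in $z$ and $\bar z$, and say that $F$ \emph{represents} $f$ if
\[
 f(z)=\phi(z)^T\sum_{j=1}^NF_j(z,\bar z)\qquad\text{for all }z\in S.
\]
Every $f\in\PP_{d-1}$ has a representative in $\mathcal H_-$, and every $f\in\PP_d$ has one in $\mathcal H_+$. Indeed, $f=(\lambda f)\bar\lambda+(\mu f)\bar\mu$ on $S$, so the first summand suffices. Let $\norm f_-$ and $\norm f_+$, respectively, be the least norm of a representative. These are quotient norms of subspaces of $\mathcal H_\pm$, hence Hilbert norms. We take $\psi^\pm$ orthonormal for them, and bound the three factors in \eqref{ratio} with $m=0$.

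\emph{The norm of the pencil.} If $F,F'\in\mathcal H_-$ represent $f,f'$, then $\lambda F+\mu F'\in\mathcal H_+$ represents $\lambda f+\mu f'$. By \eqref{pascal}, its squared norm is at most $\norm F^2+\norm{F'}^2$. Hence $\norm W\le\norm{\row W}\le1$.

\emph{Evaluation.} If $F\in\mathcal H_+$ represents $f$, then \eqref{bomb} and the Cauchy--Schwarz inequality give
\[
 \abs{f(w)}\le\omega(w)\sum_j\norm{F_j}_B\le\omega(w)\sqrt s\,\norm F .
\]
Hence $\omega_+\le\sqrt s\,\omega$.

\emph{Division.} Let $q\in\PP_{d-1}$, abbreviate $\ell=\ell_w$ and $g=g_w$, and write $p=\ell q=\phi^Ta$ with $a\in\CC^{d+1}$. On $S$ we have $1=\abs g^{2N}+\abs\ell^2\sum_{j=1}^N\abs g^{2j-2}$. Multiplying by $q$ gives
\[
 q=(qg^N)\,\overline{g^N}+\sum_{j=1}^N(pg^{j-1})\,\overline{\ell g^{j-1}} .
\]
The $j$th term of the sum is represented by $ag^{j-1}\otimes\overline{\ell g^{j-1}}$. This lies in the $j$th summand of $\mathcal H_-$ and has Bombieri norm $j^{-1/2}\norm p_\phi$, by \eqref{bomb}. By \eqref{betam}, the first term has a representative in the $N$th summand of Bombieri norm at most $\beta_N\norm p_\phi$. So $q$ has a representative with $\norm{F_j}_B\le c_j\norm p_\phi$ for all $j$, and therefore $\norm q_-\le\sqrt s\,\norm{\ell q}_\phi$.

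Lemma~\ref{lem:ratio} now gives $\kappa_W\le s\,\kappa_A$, as required.

If the $\phi_i$ are multiples of monomials, the substitution $(\lambda,\mu)\mapsto(e^{it}\lambda,\mu)$ multiplies $\phi$ by a unitary matrix. It then preserves both norms $\norm\cdot_\pm$, so distinct monomials are orthogonal for them.
\end{proof}

The same estimates control the sensitivity to a backward error in the QR factorization, a concern raised in \cite{Pol}. The polynomial $\phi^Ta$ is represented by $a(\lambda\bar\lambda+\mu\bar\mu)$, so $\norm\cdot_+\le\sqrt2\,\norm\cdot_\phi$. Together with $\omega_+\le\sqrt s\,\omega$, this shows that the condition number of $A$ in the basis $\psi^+$ is at most $\sqrt{2s}\,\kappa_A\le3\sqrt\beta\,\kappa_A$.

\section{Examples}\label{sec:ex}
Consider first $\phi_j=\alpha_j\lambda^j\mu^{d-j}$ with weights $\alpha_j>0$. For $r=\abs\xi>0$, let $J$ be a random index in $\{0,\dots,d\}$ with probabilities proportional to $\alpha_j^2r^{2j}$. Then \eqref{bchart} becomes
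\begin{equation}\label{var}
 b^2=(r+1/r)^2\Var J .
\end{equation}

\begin{example}[Monomials]
If all $\alpha_j=1$, then
\[
 \beta=\sqrt{\frac{d(d+2)}3},
\]
and the loss of Poloni's original pencil is at most
\[
 \cot\frac\pi{2d+2}\le\frac{2\sqrt3}\pi\,\beta .
\]
Thus no rule improves on its worst case by a factor larger than $2\sqrt3/\pi\approx1.103$.

To compute $\beta$, put $u=r^2$ and $\zeta_j=e^{2\pi ij/(d+1)}$. We have $\Var J=(u\partial_u)^2\log\sum_{k=0}^du^k$ and $\sum_{k=0}^du^k=\prod_{j=1}^d(u-\zeta_j)$. Since $\abs{u-\zeta_j}\ge(1+u)\sin\frac{\pi j}{d+1}$,
\[
 b^2=\sum_{j=1}^d\frac{-\zeta_j(1+u)^2}{(u-\zeta_j)^2}\le\sum_{j=1}^d\frac1{\sin^2\frac{\pi j}{d+1}}=\frac{d(d+2)}3,
\]
with equality at $u=1$.

For the pencil, $K(z)$ is bidiagonal Toeplitz, with squared singular values $1-2\abs{\lambda\mu}\cos\frac{\pi j}{d+1}$ for $1\le j\le d$. With $\tau=\pi/(2d+2)$, all singular values lie between $\sqrt2\sin\tau$ and $\sqrt2\cos\tau$. Lemma~\ref{lem:ratio} therefore bounds the loss by $\cot\tau$. The function $\sin^{-2}\tau-\tau^{-2}$ increases on $(0,\pi/2]$, so
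\[
 \cot^2\tau\le\frac1{\tau^2}-\frac4{\pi^2}=\frac{4d(d+2)}{\pi^2}=\frac{12}{\pi^2}\,\beta^2 .
\]
\end{example}

\begin{example}[Weighted monomials]\label{ex:weights}
Let $d\ge2$. The extreme tropical roots of the weights are
\[
 \gamma_-=\min_{j>0}(\alpha_0/\alpha_j)^{1/j},\qquad\gamma_+=\max_{j<d}(\alpha_j/\alpha_d)^{1/(d-j)}.
\]
With $\Gamma=\max(\gamma_+,1/\gamma_-)\ge1$, we claim that
\begin{equation}\label{Gamma}
 \tfrac12\Gamma\le\beta\le\tfrac54d\,\Gamma .
\end{equation}
At $r=\gamma_\pm$ the largest probability of $J$ is attained at least twice. An independent copy $J'$ then differs from $J$ with probability at least $1/2$, so $\Var J=\frac12\mathbb E(J-J')^2\ge1/4$. The lower bound follows from \eqref{var}.

For the upper bound we may assume $r\ge1$, by symmetry. If $r\le2\Gamma$, use $r+1/r\le\frac52\Gamma$ and $\Var J\le d^2/4$. If $r\ge2\Gamma$, then
\[
 \Var J\le\mathbb E(d-J)^2\le\sum_{k\ge1}k^2(\Gamma/r)^{2k}\le4(\Gamma/r)^2,
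\]
so $b\le\frac52\Gamma$. This proves \eqref{Gamma}.

Now let the $\alpha_j$ be the norms of the monomial coefficients of $A$, assumed nonzero. In the weighted basis $1\le\norm{\col A}\le\sqrt{d+1}$, and $\kappa_A/\norm{\col A}$ is the homogeneous coefficientwise condition number of \cite{HMT}. By Theorem~\ref{thm:one}, one pencil \eqref{W} with rescaled monomial bases exceeds that condition number by a factor $O(d^{3/2}\Gamma)$ at all simple eigenvalues. We always have $\Gamma\le\rho$, with $\rho$ as in \eqref{rho}. For even $d$ and $\alpha_j=\Gamma^{\min(j,d-j)}$, we have $\rho=\Gamma^{d/2}$.

For $n\ge2$ the factor $\Gamma$ is necessary. In Part~1 of Theorem~\ref{thm:lower}, replace the entries $r$ by a polynomial with unimodular coefficients in the basis $\phi$ that does not vanish at $w$. The monomial coefficients of $A$ then have norms exactly $\alpha_j$. At a point where $b=\beta$, the coefficientwise condition number is $1/\beta\le2/\Gamma$, while $\kappa_L\ge1$.
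\end{example}

\begin{example}[Chebyshev basis]
For $\phi_j(\xi)=T_j(\xi)$, the constant $\beta$ has order $d^2$. Indeed, $T_j(1)=1$ and $T_j'(1)=j^2$. By \eqref{bchart}, the value of $b$ at $\xi=1$ is twice the standard deviation of the numbers $0,1,4,\dots,d^2$, which has order $d^2$.

The differentiation matrix in this basis has entries in $[0,2d]$. Hence $\norm{\phi'}\le2d(d+1)\norm\phi$, and $b=O(d^2)$ for $\abs\xi\le2$. For $\abs\xi\ge2$, write $\xi=(v+v^{-1})/2$ with $\abs v>3$. Then
\[
 T_j'(\xi)-\frac{2d}{v-v^{-1}}\,T_j(\xi)=-\frac{(d-j)v^j+(d+j)v^{-j}}{v-v^{-1}}.
\]
The vector of these numbers has norm $O(\abs v^{d-2})$, uniformly in $d$, whereas $\norm{\phi(\xi)}\ge\abs v^d/3$. So $b=O(1)$ in this region.
\end{example}

We can now show that the number of duality steps in Theorem~\ref{thm:duals} has the right order.

\begin{proof}[Proof of Theorem~\ref{thm:duals}, Part~2]
For $0<\varepsilon<1$, take
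\[
 \phi=(\varepsilon^2\mu^2,\ \varepsilon^2\lambda\mu,\ \lambda^2)^T,\qquad A=\lambda^2-\varepsilon^2\mu^2 .
\]
Here $\Gamma=1/\varepsilon$, so \eqref{Gamma} gives $1/(2\varepsilon)\le\beta\le5/(2\varepsilon)$. Also $\norm{\col A}=\sqrt2$. The roots of $A$ are $w_\pm=(\pm\varepsilon,1)/\sqrt{1+\varepsilon^2}$. Write $A=\ell_{w_+}q$. Then $q(w_-)=0$, and
\[
 \frac{\abs{q(w_+)}}{\omega(w_+)}=\frac{\abs{DA(w_+)}}{\omega(w_+)}=\frac{2(1+\varepsilon^2)}{\varepsilon\sqrt{2+\varepsilon^2}}\ge\frac{\sqrt2}\varepsilon .
\]
By \eqref{bomb}, the functionals $F\mapsto\phi(w_\pm)^TF(w_\pm)$ on $\PP_{m-1}^3$ have norms $\omega(w_\pm)$ and form an angle $\theta$ with
\[
 \cos\theta=\frac{2-\varepsilon^2}{2+\varepsilon^2}\left(\frac{1-\varepsilon^2}{1+\varepsilon^2}\right)^{m-1}\ge1-2m\varepsilon^2 .
\]
Thus $\sin\theta\le2\varepsilon\sqrt m$. Every member of the class $[qg_{w_+}^m]$ takes the value $0$ at $w_-$ and the value $q(w_+)$ at $w_+$. Consequently
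\[
 \norm{[qg_{w_+}^m]}_{(m-1)}\ge\frac{\abs{q(w_+)}}{\omega(w_+)\sin\theta}\ge\frac1{\varepsilon^2\sqrt{2m}} .
\]
The identification of $W^{(m)}$ with $M^{(m)}$ in the proof of Part~1 holds for every $m\ge1$. It gives $\omega_+=\omega$ and $\norm{W^{(m)}}\ge1/\sqrt2$. By \eqref{ratio}, the loss is at least
\[
 \frac1{\varepsilon^2\sqrt{8m}}\ge\frac{\beta^2}{18\sqrt m}.\qedhere
\]
\end{proof}

All our results concern first-order conditioning of simple eigenvalues, and we have not carried out a full rounding error analysis. The bases of Theorem~\ref{thm:one} are computed only once for each $\phi$, but our definition of them involves about $2\beta^2$ summands, which is impractical for very large $\beta$. We do not know the best constant that can replace $3\sqrt2$.

\end{document}
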